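\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rX}{\mathbf{X}}
\newcommand{\rY}{\mathbf{Y}}
\newcommand{\rZ}{\mathbf{Z}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\rW}{\mathbf{W}}
\newcommand{\rb}{\mathbf{b}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\DeclareMathOperator{\mom}{MoM}

\title{\sffamily A Short Proof of Uniform Mean Estimation\\ via Median-of-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
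H\o gsgaard and Paudice bounded the number of samples that the Median of Means
(MoM) needs to estimate all the means of a function class at once, assuming a
moment of order $p\in(1,2]$ and a sample-dependent discretization of the class.
Their proof rests on a symmetrization with two ghost samples. We give a one-page
proof that uses a single ghost sample and yields smaller constants. It shows that
when the MoM fails and the ghost sample is typical, some function of the
discretization predicts three quarters of a long list of fair coin flips.
\end{abstract}

\section{Introduction}
When data are heavy-tailed, a few extreme observations can move the sample mean
far from the expectation. The \emph{Median of Means} (MoM) \cite{NY83,JVV86,AMS99}
guards against this by averaging within $\kappa$ blocks of $m$ observations and
reporting the median of the averages. For a single random variable the analysis
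takes two lines: one block is accurate with constant probability, so most blocks
are accurate except with probability $e^{-\Omega(\kappa)}$.

Learning problems ask for more. For a class $\cF$ of real functions and a
distribution $\cD$, one sample $\rX$ has to serve for every mean $\mu_f$:
\begin{equation}\label{eq:goal}
\bbP_{\rX\sim(\cD^m)^\kappa}\Big(\sup_{f\in\cF}|\mom(f,\rX)-\mu_f|\le\eps\Big)
\ge 1-\delta .
\end{equation}
H\o gsgaard and Paudice \cite[Theorem~1]{HP25} proved \eqref{eq:goal} for classes
with bounded $p$-th moments that, with high probability, are approximated on most
blocks by a small set of functions. This set may depend on the sample, and its
members need not be defined outside the sample. They therefore have no means that
could be compared with $\mu_f$, which is the main obstacle in the proof.

\subparagraph{Contributions.} This note reproves their theorem.
\begin{itemize}
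\item We remove the second ghost sample. In \cite{HP25}, one of the two ghost
samples supplies an empirical substitute for $\mu_f$, which must then be carried
through the symmetrization, discretization and permutation steps. We need no
substitute, because we use each approximating function only through the
\emph{order} of its block means.
\item We keep the hypotheses of \cite{HP25} and weaken its requirements on $m$ and
$\kappa$. The constant $400\cdot16^p$ becomes $64$, the constant $50$ becomes $20$,
and the condition $\kappa\ge10^6\ln(2)/99$ disappears.
\end{itemize}

\section{Related Work}
The closest work is \cite{HP25}, which contains the only earlier proof of the
theorem that we know of. The statement and both notions of discretization come
from there. So do the use of the von Bahr--Esseen inequality \cite{BE65} on a
single block and the plan of creating an imbalance between the sample and a ghost
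sample and then swapping whole blocks at random. Ghost samples and random
permutations go back to Vapnik and Chervonenkis \cite{VC71}, and
Lemma~\ref{lem:sym} below is the usual first step of their method, in a form close
to that of Haussler and Welzl \cite{HW87}. Other uniform bounds for the MoM start
from different hypotheses: Rademacher averages in \cite{LM19,LL20}, and the VC
dimension of a class of Boolean functions of a block in \cite{Dep20}.

The new step here is Lemma~\ref{lem:guess}, and its ingredients have precedents in
other settings. Steinke and Zakynthinou \cite{SZ20} explain generalization by the
difficulty of recognizing which member of each pair was used for training. Steinke,
Nasr and Jagielski \cite{SNJ23} audit privacy by guessing such coins only where a
score is extreme. Removing an unknown location by counting how many of the largest
pooled values belong to each sample is the principle of Mood's median test
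\cite{Mood50}.

\section{Sample Complexity Bound}
This section states the theorem and proves it in full.

\subsection{Notation}
We follow \cite{HP25}. Random variables are in bold, $[\kappa]=\{1,\dots,\kappa\}$,
and $m,\kappa$ are positive integers. A sample $X\in(\cX^m)^\kappa$ consists of
blocks $X^i=(X^i_1,\dots,X^i_m)$, $i\in[\kappa]$. For a real function $f$ we put
\[
\mu_f=\int f\,d\cD,\qquad \mu_{f,X^i}=\frac1m\sum_{j=1}^m f(X^i_j),
\]
and $\mom(f,X)$ is the $\lceil\kappa/2\rceil$-th smallest of the block means
$\mu_{f,X^i}$. For a set of functions $F$, let $\pm F=F\cup\{-f:f\in F\}$. Given
samples $X_0,X_1$ and $b\in\{0,1\}^\kappa$, the samples $X_b$ and $X_{1-b}$ have
$i$-th blocks $X^i_{b_i}$ and $X^i_{1-b_i}$ respectively. As is customary, and
implicit in \cite{HP25}, events that quantify over $\cF$ are taken to be measurable.

\subsection{Proof Overview}
Draw $\kappa$ pairs of blocks. In each pair, let a fair coin send one block to the
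real sample and the other to a ghost sample. Suppose that the MoM overestimates
$\mu_f$. Then half of the real block means of $f$ lie well above $\mu_f$, while
typically very few ghost block means do. The largest of the $2\kappa$ block means
are therefore mostly real.

This last statement does not mention $\mu_f$, and it suggests a way to guess the
coins: select the pairs holding the largest block means, and in each of them declare
the block with the larger mean to be real. The rule still works when $f$ is replaced
by its approximation. But the approximating functions are fixed before the coins are
tossed, so each of them guesses well only with exponentially small probability.

\subsection{Main Result}
The hypothesis on $\cF$ is expressed by the next two definitions, which restate
\cite[Definitions~1 and~2]{HP25}.

\begin{definition}[$(\eta,m)$-Discretization]\label{def:disc}
Let $\eta>0$ and $X_0,X_1,X_2\in(\cX^m)^\kappa$. A set $F$ of real functions on the
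points of these samples is an \emph{$(\eta,m)$-discretization} of $\cF$ on
$X_0,X_1,X_2$ if to every $f\in\cF$ there correspond $g\in F$ and
$I_f\subseteq[\kappa]$ with $|I_f|\le2\kappa/625$ and
\[
\frac1m\sum_{j=1}^m\big|f(X^i_{l,j})-g(X^i_{l,j})\big|\le\eta
\qquad\text{for all } i\in[\kappa]\setminus I_f,\ l\in\{0,1,2\}.
\]
\end{definition}

\begin{definition}[$\cD$-Discretization]\label{def:Ddisc}
The class $\cF$ has a \emph{$\cD$-discretization} with threshold function
$\kappa_0$, threshold $\eps_0>0$ and size function $N_\cD$ if the following holds
whenever $\eta\in(0,\eps_0)$, $\delta\in(0,1)$, $m\ge1$ and
$\kappa\ge\kappa_0(\delta)$. With probability at least $1-\delta$, three independent
samples $\rX_0,\rX_1,\rX_2\sim(\cD^m)^\kappa$ carry an $(\eta,m)$-discretization of
$\cF$ with at most $N_\cD(\eta,m)$ elements.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\cD$ be a distribution on $\cX$, let $p\in(1,2]$, and let
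$\cF\subseteq L_p(\cD)$ satisfy $\int|f-\mu_f|^p\,d\cD\le v_p$ for all $f\in\cF$.
Assume that $\cF$ has a $\cD$-discretization with parameters
$\kappa_0,\eps_0,N_\cD$. If $\eps\in(0,\eps_0)$, $\delta\in(0,1)$ and
\begin{equation}\label{eq:cond}
m\ge\Big(\frac{64\,v_p}{\eps^p}\Big)^{\frac1{p-1}},\qquad
\kappa\ge\max\Big\{\kappa_0(\delta/8),\ 20\ln\frac{8N_\cD(\eps/16,m)}{\delta}\Big\},
\end{equation}
then \eqref{eq:goal} holds.
\end{theorem}

\begin{remark}
We compare the statement and its proof with the original.
\begin{itemize}
\item Theorem~1 of \cite{HP25} reaches the same conclusion when
\[
m\ge\Big(\frac{400\cdot16^p\,v_p}{\eps^p}\Big)^{\frac1{p-1}},\quad
\kappa\ge\max\Big\{\kappa_0(\delta/8),\ \frac{10^6\ln2}{99},\
50\ln\frac{8N_\cD(\eps/16,m)}{\delta}\Big\}.
\]
Every such pair $(m,\kappa)$ satisfies \eqref{eq:cond}, so that theorem is contained
in Theorem~\ref{thm:main}.
\item The original proof symmetrizes twice, with a Chernoff bound each time. It then
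transfers two counts of differences $|\mu_{f,X_l^i}-\mu_{f,X_2^i}|$ from $\cF$ to the
discretization, and proves a permutation lemma for these counts with a third Chernoff
bound. We symmetrize once, by Markov's inequality, and Lemma~\ref{lem:guess} replaces
all the remaining steps. No block mean on $X_2$ is ever formed. That sample appears
only because Definition~\ref{def:disc} mentions it.
\end{itemize}
\end{remark}

\subsection{Analysis}
Besides Markov's inequality we use two classical facts, whose short proofs are
recalled in Appendix~\ref{app}. If $\rZ_1,\dots,\rZ_m\in L_p$ are independent with
mean zero and $p\in(1,2]$, and if $\rW$ counts the heads in $r$ fair coin flips, then
by \cite[Theorem~2]{BE65} and \cite{Hoe63} respectively,
\begin{gather}
\bbE\Big|\sum_{j=1}^m\rZ_j\Big|^p\le2\sum_{j=1}^m\bbE|\rZ_j|^p,\label{eq:be}\\
\bbP(\rW\le r/4)\le e^{-r/8}.\label{eq:bin}
\end{gather}

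Fix the parameters of Theorem~\ref{thm:main}. Call a pair of samples $(X,Y)$
\emph{unbalanced} if some $f\in\pm\cF$ satisfies
\begin{equation}\label{eq:unb}
\big|\{i:\mu_{f,X^i}>\mu_f+\eps\}\big|\ge\frac\kappa2
\qquad\text{and}\qquad
\big|\{i:\mu_{f,Y^i}>\mu_f+\tfrac78\eps\}\big|\le\frac\kappa{12}.
\end{equation}
The first lemma says that a failure of the MoM is likely to produce such a pair.

\begin{lemma}[Symmetrization]\label{lem:sym}
For independent $\rX,\rY\sim(\cD^m)^\kappa$,
\[
\bbP\Big(\sup_{f\in\cF}|\mom(f,\rX)-\mu_f|>\eps\Big)
\le2\,\bbP\big((\rX,\rY)\text{ is unbalanced}\big).
\]
\end{lemma}

\begin{proof}
Fix a realization $X$ in the event on the left. By the definition of the median,
some $f\in\pm\cF$ satisfies the first condition in \eqref{eq:unb}. For this $f$ and
each $i$, Markov's inequality, \eqref{eq:be} and \eqref{eq:cond} give
\[
\bbP\big(\mu_{f,\rY^i}>\mu_f+\tfrac78\eps\big)
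\le\frac{2v_p}{m^{p-1}(7\eps/8)^p}\le\frac{2\,(8/7)^2}{64}<\frac1{24}.
\]
The second count in \eqref{eq:unb} thus has mean at most $\kappa/24$, so it is at
most $\kappa/12$ with probability at least $1/2$. Now integrate over $X$.
\end{proof}

The second lemma says that random swaps rarely produce one.

\begin{lemma}[Guessing]\label{lem:guess}
Let $F$ be a finite $(\eps/16,m)$-discretization of $\cF$ on fixed samples
$X_0,X_1,X_2$, and let $\rb$ be uniform on $\{0,1\}^\kappa$. Then
\[
\bbP\big((X_{\rb},X_{1-\rb})\text{ is unbalanced}\big)\le2|F|\,e^{-\kappa/20}.
\]
\end{lemma}

\begin{proof}
Each $g\in\pm F$ guesses $r=\lceil2\kappa/5\rceil$ coordinates of $\rb$ as follows.
It gives the index $i$ the \emph{score} $\max_{l\in\{0,1\}}\mu_{g,X_l^i}$, selects the
$r$ indices of highest score, and for each of them guesses that $\rb_i$ is the
maximizing $l$. Ties are broken by a fixed rule. Nothing here depends on $\rb$, so by
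\eqref{eq:bin} the probability that $g$ makes at most $r/4$ mistakes is at most
$e^{-r/8}\le e^{-\kappa/20}$. By a union bound, it suffices to show that whenever
$(X_b,X_{1-b})$ is unbalanced, some $g\in\pm F$ makes at most $r/4$ mistakes on $b$.

Let $f\in\pm\cF$ satisfy \eqref{eq:unb} for this pair. Definition~\ref{def:disc} gives
$g\in\pm F$ and a set $I$ of at most $2\kappa/625$ indices such that
\begin{equation}\label{eq:close}
|\mu_{f,X_l^i}-\mu_{g,X_l^i}|\le\eps/16\qquad\text{for } i\notin I,\ l\in\{0,1\}.
\end{equation}
By \eqref{eq:close} and the first condition in \eqref{eq:unb}, at least
$\kappa/2-|I|\ge2\kappa/5$ indices, hence at least $r$, have score above
$\mu_f+\frac{15}{16}\eps$. So every selected index has score above this level. If the
guess at a selected index $i\notin I$ is wrong, then the score is attained at
$l=1-b_i$, and \eqref{eq:close} gives $\mu_{f,X^i_{1-b_i}}>\mu_f+\frac78\eps$. By the
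second condition in \eqref{eq:unb}, the number of mistakes is therefore at most
$|I|+\kappa/12\le\kappa/10\le r/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $\rX_0,\rX_1,\rX_2\sim(\cD^m)^\kappa$ and a uniform $\rb\in\{0,1\}^\kappa$, all
independently. The blocks are i.i.d., so $(\rX_{\rb},\rX_{1-\rb})$ is distributed as
the pair $(\rX,\rY)$ of Lemma~\ref{lem:sym}. Except with probability $\delta/8$, the
three samples carry an $(\eps/16,m)$-discretization of size at most
$N=N_\cD(\eps/16,m)$, and conditionally on any such samples Lemma~\ref{lem:guess}
applies. Hence
\[
\bbP\Big(\sup_{f\in\cF}|\mom(f,\rX)-\mu_f|>\eps\Big)
\le2\Big(\frac\delta8+2Ne^{-\kappa/20}\Big)
\le2\Big(\frac\delta8+\frac\delta4\Big)<\delta.\qedhere
\]
\end{proof}

\section{Applications}
Theorems~2 and~3 of \cite{HP25} treat $k$-means clustering over unbounded spaces and
linear regression with continuous losses. Each is obtained by constructing a
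$\cD$-discretization and invoking the main theorem. We do not revisit those
constructions. Since our definitions are the same, they can be inserted into
Theorem~\ref{thm:main} unchanged, and both results then hold under the weaker
requirements \eqref{eq:cond}.

\section{Conclusions}
One ghost sample suffices for the uniform MoM bound of \cite{HP25}. The unknown mean
of a function determines the level above which its block means count as too large,
but it does not affect which block means are the largest. Working with the largest
ones reduces the theorem to a union bound over tails of a fair binomial variable. We
chose the constants for ease of checking and do not know their best values.

\appendix
\section{Proofs of \eqref{eq:be} and \eqref{eq:bin}}\label{app}
Both arguments are standard.

\begin{proof}[Proof of \eqref{eq:be}]
Let $\varphi(x)=|x|^p$, so that $\varphi'(x)=p\operatorname{sgn}(x)|x|^{p-1}$. We have
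$|\varphi'(x+s)-\varphi'(x)|\le2p|s|^{p-1}$. Indeed, if $x$ and $x+s$ have opposite
signs, both are at most $|s|$ in absolute value, and otherwise the bound follows from
the subadditivity of $t\mapsto t^{p-1}$. Integrating in $s$ from $0$ to $y$ gives
\[
|x+y|^p\le|x|^p+\varphi'(x)\,y+2|y|^p .
\]
Put $\rS_j=\rZ_1+\dots+\rZ_j$ and take $x=\rS_{j-1}$, $y=\rZ_j$. The middle term has
mean zero by independence, so
$\bbE|\rS_j|^p\le\bbE|\rS_{j-1}|^p+2\,\bbE|\rZ_j|^p$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:bin}]
By Markov's inequality and $(27/16)^2>e$,
\[
\bbP(\rW\le r/4)\le3^{r/4}\,\bbE\,3^{-\rW}=3^{r/4}(2/3)^r=(16/27)^{r/4}\le e^{-r/8}.
\qedhere
\]
\end{proof}

\end{document}
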